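\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}[definition]{Claim}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\med}{\mathrm{med}}

\title{Local Borsuk-Ulam, Moments, and Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the local Borsuk-Ulam theorem of Chase, Chornomaz, Moran, and Yehudayoff. The theorem states that if the sphere $\S^d$, $d\geq 1$, is covered by finitely many antipodal-free sets, all open or all closed, then $t=\lceil\frac{d+3}{2}\rceil$ of them share a point. If both kinds of sets are allowed, then $\lceil t/2\rceil$ of them do. None of these bounds can be improved.

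Their proof quotes a coincidence theorem for maps into simplicial complexes and builds the extremal covers by repeated barycentric subdivision. We derive the lower bounds directly from the classical Borsuk-Ulam theorem, using one explicit map and the fact that a Vandermonde matrix is invertible. The extremal covers come from comparing the coordinates of a vector with their median.
\end{abstract}

\section{Introduction}

Many impossibility results in combinatorics and computer science come down to the Borsuk-Ulam (BU) theorem~\citep{Borsuk33}: a continuous map $g:\S^n\to\R^n$ that is odd, meaning $g(-x)=-g(x)$, must have a zero. The book by \citet{Matousek03} contains many examples. Typically, a hypothetical solution to a problem is turned into a cover of a sphere, and BU shows that the cover has many sets.

Some applications need more, namely many sets \emph{through a single point}. \citet*{CCMY23} proved a sharp theorem of this kind and used it to obtain their lower bounds for list-replicable learning. There the points of the sphere are distributions, and the sets through a point correspond to the likely outputs of a learner. In this note we give an elementary proof of that theorem, stated below as Theorem~\ref{t:main}.

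\paragraph{Lower Bounds.}
An open cover by $m$ sets attaches to each point $x$ a probability distribution $f(x)$ on $[m]=\{1,\ldots,m\}$. If few sets overlap, then $f(x)$ has small support, and so it is determined by its first few moments. Applying BU to these moments is a known argument, and it gives the right bound when $d$ is odd. When $d$ is even it loses one, and recovering this loss is the hard part of the theorem. We do so by comparing \emph{all} pairs of points $x,y$, and adding the collision probability $\langle f(x),f(y)\rangle$ to the difference of their $(d+1)$-st moments.

\paragraph{Upper Bounds.}
If the coordinates of a nonzero vector sum to zero, then either their median is positive or some coordinate exceeds the median. At most half of the coordinates can exceed it. These two facts already give an optimal open cover. One further step turns it into optimal closed and mixed covers.

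\section{Main Result}

Throughout, $\S^d$ is the unit sphere of $\R^{d+1}$. A set $A\subseteq\S^d$ is \emph{antipodal-free} if it contains no pair $x,-x$, and a cover is antipodal-free if all of its members are. By the theorem of \citet{LS30} (LS), an open antipodal-free cover of $\S^d$ has at least $d+2$ members. The local version concerns the following quantity.

\begin{definition}[Overlap-degree]
The \emph{overlap-degree} of sets $A_1,\ldots,A_m$ is $\max_x \lvert\{i : x\in A_i\}\rvert$.\footnote{We allow repeated sets and count them with multiplicity. This makes the lower bounds more general, and deleting repetitions does no harm to the upper bounds.}
\end{definition}

\begin{mainthm}[Local LS; \citealp{CCMY23}]\label{t:main}
Let $d\geq 1$ and $t=\lceil (d+3)/2\rceil=\lfloor d/2\rfloor+2$. The overlap-degree of a finite antipodal-free cover $\F$ of $\S^d$ is
\begin{enumerate}
\item at least $t$, if the members of $\F$ are open;
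\item at least $t$, if the members of $\F$ are closed;
\item at least $\lceil t/2\rceil$, if each member of $\F$ is open or closed.
\end{enumerate}
Each bound is attained for every $d\geq 1$, the third by a cover with sets of both kinds.
\end{mainthm}

The assumption $d\geq1$ is implicit in the original statement. It is needed, since $\S^0$ is covered by two disjoint singletons.

\paragraph{Earlier Proofs.}
\citet{CCMY23} deduce the lower bounds from a coincidence theorem that they quote from \citet{Jaworowski00}; see Corollary~\ref{cor:complex} below. That theorem is equivalent to Items 1 and 2, as explained by \citet*{STV09}, so it contains the whole difficulty. It has been discovered several times. \citet*{EILM26} attribute it to \citet{Hopf37} and \citet{Shchepin74}; see also \citet{IJ95} for its sharpness and \citet{VS05} for its history.

The shortest complete proof that we have seen is due to \citet{Vrecica06}. It uses the Smith exact sequence, the cohomology ring of real projective space, and the K\"unneth formula. By Vre\'cica's account, Shchepin's proof uses higher homotopy groups of a wedge of spheres. (We know the papers of Hopf, Shchepin, and Jaworowski only through abstracts and later accounts.) The proof below uses no algebraic topology beyond the statement of BU, and no simplicial complexes.

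The weaker bound $\lceil (d+2)/2\rceil$ follows easily from the theorem of \citet{Fan52}; see \citet{ST06}. \citet{FW25} give a short proof of Fan's theorem using the moment curve, and we use moments in the same way. They also propose to reach $t$ by applying Fan's theorem after two suspensions, but that argument appears to have a gap.\footnote{In the proof of their Corollary~3.3 (version dated September 10, 2025), the indices $i$ and $m+i$ may both be selected and then refer to the same set of the original cover, so the sets obtained need not be distinct. The argument also makes no use of $d\geq1$, whereas the conclusion fails for $d=0$.} Deforming antipodal pairs into other pairs of points is a familiar idea from Hopf-type coincidence theorems; see \citet*{AKV12}. The ingredient that we have not seen elsewhere is the collision term in \eqref{eq:Phi}.

Our open cover follows the pattern of the covers of \citet{ST06} and \citet{CCMY23}: one set for each vertex of a simplex, and one extra set. The median makes its properties immediate. For Item~3, we take from \citet{CCMY23} the ideas of thickening the closed sets in the lower bound and of dividing the overlap between the two kinds of sets in the upper bound.

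\begin{remark}\label{rem:involution}
As in \citet{CCMY23}, one may replace $\S^d$ by a homeomorphic space $X$ and $x\mapsto -x$ by any continuous fixed-point free involution $\nu$ of $X$. (If $\nu$ has a fixed point, then no antipodal-free cover exists.) Section~\ref{sec:ext} reduces this version to the standard one.
\end{remark}

\section{Proof of Theorem~\ref{t:main}}

\subsection{Two Standard Facts}

The first fact is a textbook reformulation of BU, and the second is the invertibility of Vandermonde matrices.

\begin{claim}\label{clm:BU}
A continuous odd map $g:\S^d\to\R^{d+1}\setminus\{0\}$ is not homotopic to a constant within $\R^{d+1}\setminus\{0\}$.
\end{claim}

\begin{proof}
Such a homotopy would extend $g$ to a continuous map $G$ without zeros on the unit ball of $\R^{d+1}$. Send $(z,h)\in\S^{d+1}\subseteq\R^{d+1}\times\R$ to $G(z)$ if $h\geq0$, and to $-G(-z)$ if $h\leq0$. This is a continuous odd map $\S^{d+1}\to\R^{d+1}$ without zeros, contrary to BU.
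\end{proof}

\begin{claim}\label{clm:V}
If $a\in\R^m$ has at most $n+1$ nonzero entries and $\sum_i a_i\, i^j=0$ for $j=0,1,\ldots,n$, then $a=0$.
\end{claim}

\begin{proof}
If $a_\ell\neq0$, take a polynomial $q$ of degree at most $n$ with $q(\ell)=1$ that vanishes on the rest of the support of $a$. Then $0=\sum_i a_i\,q(i)=a_\ell$, a contradiction.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Lower bound for open covers]
Suppose that $A_1,\ldots,A_m$ is an open antipodal-free cover with overlap-degree at most $k=t-1=\lfloor d/2\rfloor+1$. Since $d\geq1$, we have
\[
2k\leq d+2 \qquad\text{and}\qquad k\leq d.
\]
Fix a point $p\in\S^d$ and delete it from all but one of the sets that contain it. This preserves our assumptions. Let $I(x)=\{i : x\in A_i\}$, so that $\lvert I(x)\rvert\leq k$ for all $x$ and $\lvert I(p)\rvert=1$. Put
\[
f_i(x)=\frac{\dist(x,\S^d\setminus A_i)}{\sum_{j}\dist(x,\S^d\setminus A_j)}
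\qquad\text{and}\qquad
M(x)=\sum_{i=1}^m f_i(x)\,(i,i^2,\ldots,i^{d+1}).
\]
Thus $f(x)$ is a probability vector with support $I(x)$, and $M(x)$ lists its first $d+1$ moments. With $e=(0,\ldots,0,1)\in\R^{d+1}$, define a continuous map $\Phi:\S^d\times\S^d\to\R^{d+1}$ by
\begin{equation}\label{eq:Phi}
\Phi(x,y)=M(x)-M(y)+\langle f(x),f(y)\rangle\, e.
\end{equation}
We need two properties of $\Phi$. Both come from applying Claim~\ref{clm:V} to $a=f(x)-f(y)$, whose entries sum to zero and vanish outside $I(x)\cup I(y)$.

\begin{enumerate}
\item[(a)] \emph{If $\lvert I(x)\cup I(y)\rvert\leq d+1$, then $\Phi(x,y)$ is not on the ray $R=\{\lambda e:\lambda\leq0\}$.}

If it were, the first $d$ moments of $f(x)$ and $f(y)$ would agree. Claim~\ref{clm:V} with $n=d$ would give $f(x)=f(y)$, and then $\Phi(x,y)=\|f(x)\|_2^2\,e\notin R$.

\item[(b)] \emph{$\Phi$ has no zeros.}

By (a), a zero $(x,y)$ must satisfy $\lvert I(x)\cup I(y)\rvert\geq d+2\geq 2k$. So $I(x)$ and $I(y)$ are disjoint, and their union has exactly $d+2$ elements. Hence $\langle f(x),f(y)\rangle=0$ and $M(x)=M(y)$. Claim~\ref{clm:V} with $n=d+1$ gives $f(x)=f(y)$, which is impossible for probability vectors with disjoint supports.
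\end{enumerate}

We now evaluate $\Phi$ at the two ends of each chord through a point, and slide this point from the center of the sphere to $p$. For $r\in[0,1]$ and $u\in\S^d$, the ray from $rp$ in direction $u$ leaves the unit ball at
\[
x_r(u)=rp+\Bigl(\sqrt{1-r^2+r^2\langle p,u\rangle^2}-r\langle p,u\rangle\Bigr)u\ \in\ \S^d.
\]
This point is continuous in $(r,u)$. So, by (b),
\[
g_r(u)=\Phi\bigl(x_r(u),x_r(-u)\bigr)
\]
is a homotopy of maps $\S^d\to\R^{d+1}\setminus\{0\}$.

At $r=0$ the ends of the chord are $u$ and $-u$. The cover is antipodal-free, so $\langle f(u),f(-u)\rangle=0$. Therefore $g_0(u)=M(u)-M(-u)$, which is odd.

At $r=1$ one end of every chord is $p$, because $x_1(u)=p$ whenever $\langle p,u\rangle\geq0$. For every $y$ we have $\lvert I(p)\cup I(y)\rvert\leq 1+k\leq d+1$, so $g_1$ avoids $R$ by (a). The segment from $g_1(u)$ to $e$ therefore never contains $0$, and moving along these segments deforms $g_1$ to the constant $e$.

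Thus the odd map $g_0$ is homotopic to a constant within $\R^{d+1}\setminus\{0\}$, contradicting Claim~\ref{clm:BU}.
\end{proof}

\begin{proof}[Lower bound for closed and mixed covers]
Discard the empty sets. Suppose that the open members of $\F$ have overlap-degree $\alpha$, and that the closed members $C_1,\ldots,C_n$ have overlap-degree $\beta$ (an empty family has overlap-degree $0$). Consider the functions
\[
\max\{\dist(x,C_i),\dist(-x,C_i)\}
\qquad\text{and}\qquad
\max_{j\in J}\dist(x,C_j),
\]
for $i\in[n]$ and for $J\subseteq[n]$ of size $\beta+1$. These finitely many functions are continuous and positive on $\S^d$, so by compactness they all exceed some $\varepsilon>0$. Hence the open $\varepsilon$-neighborhoods of the $C_i$ are antipodal-free and have overlap-degree at most $\beta$. Together with the open members of $\F$, they form an open antipodal-free cover with overlap-degree at most $\alpha+\beta$. By the open case,
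\[
\alpha+\beta\geq t.
\]
Item~2 is the case $\alpha=0$. Item~3 holds because $\max\{\alpha,\beta\}\geq\lceil t/2\rceil$.
\end{proof}

\subsection{The Upper Bounds}

Identify $\S^d$ with the unit sphere of the hyperplane $\{x\in\R^{d+2}:\sum_i x_i=0\}$. Let $\med(x)$ be the median of the coordinates of $x$; when $d$ is even, this is the average of the two middle values. The functions
\[
\varphi_0(x)=\med(x),\qquad \varphi_i(x)=x_i-\med(x)\quad(1\leq i\leq d+2)
\]
are continuous and odd. Below, indices range over $\{0,1,\ldots,d+2\}$, and $P(x)=\{i:\varphi_i(x)>0\}$.

\begin{proof}[Upper bound for open covers]
The sets $A_i=\{x:\varphi_i(x)>0\}$ are open, and they are antipodal-free because the $\varphi_i$ are odd. An uncovered point would satisfy $x_i\leq\med(x)\leq0$ for all $i\geq1$, which is impossible for a nonzero vector with sum zero. At most $\lfloor (d+2)/2\rfloor=t-1$ coordinates exceed the median. So $1\leq\lvert P(x)\rvert\leq t$ for every $x$.
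\end{proof}

\begin{proof}[Upper bound for closed and mixed covers]
Fix an integer $1\leq s\leq t$. We use closed sets where $\lvert P(x)\rvert\leq s$ and open sets elsewhere. For each index $i$, and each set of indices $T$ with $s<\lvert T\rvert\leq t$, let\footnote{The sets $U_T$ are the standard device for refining a cover into families of disjoint open sets.}
\begin{align*}
C_i&=\bigl\{x : \lvert P(x)\rvert\leq s \text{ and } \varphi_i(x)=\textstyle\max_j\varphi_j(x)\bigr\},\\
U_T&=\bigl\{x : T\subseteq P(x) \text{ and } \varphi_i(x)>\varphi_j(x)\text{ for all } i\in T,\ j\notin T\bigr\}.
\end{align*}
Each $C_i$ is closed, because $\lvert P(x)\rvert>s$ is an open condition. Each $U_T$ is open. All of them are antipodal-free, since $C_i\subseteq A_i$ and $U_T\subseteq A_i$ for $i\in T$. We count the sets that contain a point $x$.
\begin{enumerate}
\item If $\lvert P(x)\rvert\leq s$, then $x$ is in no $U_T$. It is in at least one $C_i$, and in at most $s$ of them because $C_i\subseteq A_i$.
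\item If $\lvert P(x)\rvert>s$, then $x$ is in no $C_i$, and it is in $U_{P(x)}$. It is in at most one $U_T$ for each size of $T$, because $T$ must consist of the indices of the $\lvert T\rvert$ largest values $\varphi_i(x)$, with no tie at the cutoff. So $x$ is in at most $t-s$ sets.
\end{enumerate}
We obtain a cover with overlap-degree at most $\max\{s,t-s\}$. For $s=t$ there are no sets $U_T$, so Item~2 is sharp. For $s=\lceil t/2\rceil$ we see that Item~3 is sharp. Since $\lceil t/2\rceil<t$, Items 1 and 2 show that this last cover has nonempty sets of both kinds.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\section{Consequences}\label{sec:ext}

We close with two standard deductions, neither of which was used above. The first recovers the coincidence theorem quoted by \citet{CCMY23}, which they also use for their result on Kneser colorings.

\begin{cor}[Hopf, Shchepin, Jaworowski]\label{cor:complex}
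Let $K$ be a finite $n$-dimensional simplicial complex in a Euclidean space, and let $d\geq\max\{1,2n\}$. Every continuous $g:\S^d\to K$ satisfies $g(x)=g(-x)$ for some $x$.
\end{cor}

\begin{proof}
Otherwise $\delta=\min_x\|g(x)-g(-x)\|_2$ is positive. Subdivide $K$ until the open star of every vertex has diameter less than $\delta$. The preimages of these stars form an open antipodal-free cover of $\S^d$ with overlap-degree at most $n+1<t$, contrary to Theorem~\ref{t:main}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:involution}]
Call a continuous map \emph{equivariant} if it commutes with the involutions. Taking preimages under such a map preserves open sets, closed sets, and antipodal-free covers, and it does not increase the overlap-degree. So it suffices to find equivariant maps in both directions between $\S^d$ and $X$.

For the lower bounds, we build an equivariant map $\S^d\to X$ along $\S^0\subseteq\S^1\subseteq\cdots\subseteq\S^d$, as in \citet[Proposition~5.3.2]{Matousek03}. Send $\S^0$ to any pair $x,\nu(x)$. For $1\leq j\leq d$, every map $\S^{j-1}\to X$ is homotopic to a constant, and so it extends to the upper hemisphere of $\S^j$. Equivariance then defines it on the lower hemisphere.

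For the upper bounds, note that $X/\nu$ is a compact $d$-manifold, and so it has covering dimension $d$. It therefore has an open cover $V_1,\ldots,V_m$ with overlap-degree at most $d+1$ such that the preimage of each $V_i$ is a disjoint union of open sets $W_i$ and $\nu(W_i)$. Lift a subordinate partition of unity to $X$, and change the sign of its $i$-th function on $\nu(W_i)$. This gives an equivariant map $a:X\to\R^m\setminus\{0\}$ with at most $d+1$ nonzero entries at each point. By Claim~\ref{clm:V}, the vector $\sum_i a_i(x)\,(1,i,\ldots,i^d)$ is never zero, and normalizing it gives an equivariant map $X\to\S^d$.
\end{proof}

\end{document}
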